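# A sharp lower bound for correcting sets in the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational condition of Krastanov and Ribarska is studied for integral functionals whose integrand is nonnegative, measurable in time, and locally Lipschitz in the state and the velocity. Suppose that the correcting set has radius $q<1$ in the state and radius $K$ in the velocity. Then a local minimizer satisfies the Euler and Weierstrass conditions off a set of at most $K/(1-q)$ points, interior points being counted twice. Every nonempty finite set occurs, with equality, for a smooth integrand that is uniformly convex in the velocity. For one such integrand the measure of noncompactness equals one and the multiplier rule of Krastanov and Ribarska fails in $C\times L^1$.

*2020 Mathematics Subject Classification.* 49K05, 49K27, 49N60.

*Key words and phrases.* Aubin condition, measure of noncompactness, Euler inclusion, singular minimizer.

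## 1. Introduction

A minimizer of a one-dimensional variational problem need not satisfy the Euler equation in integrated form, even if the integrand is smooth, strictly convex and superlinear in the velocity. Tonelli's partial regularity theorem confines the failure to a closed null set (cf. [6]). Ball and Mizel [2] showed that this set can be nonempty, and Davie [7] that it can be any closed null set. Gratwick [10] realized every such set without a Lavrentiev gap. Necessary conditions therefore require a hypothesis on the dependence of the integrand on the state, such as the integrable Lipschitz bounds of Ioffe and Rockafellar [13] or Clarke's generalized Tonelli–Morrey condition [5]. See [12] for a recent survey.

Apostolov, Krastanov and Ribarska [1] placed the hypothesis on the functional instead. They require that each perturbation of the state can be compensated by a bounded correction of the velocity. Their multiplier rule needs the operator linking velocity and state to be compact, and integration on $L^1$ is not. Krastanov and Ribarska [14] replaced compactness by the requirement that a measure of noncompactness $\mu$ of the correcting set be less than one. They named the integration operator as the intended application.

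We ask what happens in this application when $\mu\ge1$. For $E\subset[0,1]$ put
$$\kappa(E):=2\,\#\big(E\cap(0,1)\big)+\#\big(E\cap\{0,1\}\big).$$
Let the integrand be nonnegative, measurable in time and locally Lipschitz in the other variables. We assume neither convexity nor integrability of the Lipschitz constants. Let the state and velocity parts of the correcting set be balls of radii $q<1$ and $K$, so that $\mu=q+K/2$. We prove the following.

- A local minimizer satisfies the Euler and Weierstrass conditions with an adjoint function that blows up only on a finite set $E$, and
$$K\ge(1-q)\,\kappa(E)$$
(Corollary 4.2). In particular, if $q=0$, there are at most $\mu$ interior singular points.
- For every nonempty finite $E$ and every $q\in[0,1)$, equality is attained by a $C^\infty$ integrand that is uniformly convex in the velocity (Theorem 5.1).
- For $E=\{1/2\}$ this example has $\mu=1$. With states in $C[0,1]$, it violates the conclusions of both main theorems of [14] (Theorem 5.3).
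- If the integrand is also superlinear and bounded on bounded sets, there is no Lavrentiev gap at the reference arc, however large $K$ is (Corollary 3.5).

Thus the condition $\mu<1$ is the first of a sequence of sharp thresholds, each of which admits one more interior singularity. The hypotheses of [5] and [13] exclude all singularities, whereas those of [7] and [10] allow any closed null set. For our class of integrands, Theorem 4.1 also contains the Euler and Weierstrass conditions under Clarke's hypothesis, and applies in cases where that hypothesis fails (Remarks 3.3 and 5.2).

Section 2 collects the definitions. In Section 3 the variational condition is converted into a pointwise growth condition. The lower bound is proved in Section 4, and the examples are constructed in Section 5.

## 2. Preliminaries

We write $\bar{\mathbf B}$ for closed unit balls and give products of Banach spaces the maximum norm. Let $X,Y$ be Banach spaces, $L:Y\to X$ a bounded linear operator, and $S:=\{(Ly,y):y\in Y\}$. Let $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $(\bar x,\bar y)$, and put $\bar z:=(\bar x,\bar y,\varphi(\bar x,\bar y))$.

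A bounded set $D$ is a *uniform tangent set* to $\operatorname{epi}\varphi$ at $\bar z$ if for each $\sigma>0$ there is $\delta>0$ with
$$\operatorname{epi}\varphi\cap(\bar z+\delta\bar{\mathbf B})+hD\subset\operatorname{epi}\varphi+h\sigma\bar{\mathbf B},\qquad 0\le h\le\delta$$
(cf. [14, Theorem 2.7]). The Clarke tangent cone $\widehat T$ consists of the vectors $v$ for which $\{v\}$ has this property. It is closed.

**Definition 2.1** ([1], [14])**.** The *variational condition* holds at $\bar z$ with a bounded *correcting set* $U=U_X\times U_Y\times U_{\mathbb R}$ if there are $\delta>0$ and a uniform tangent set $D$ such that
$$\operatorname{epi}\varphi\cap(\bar z+\delta\bar{\mathbf B})+h(\bar{\mathbf B}_X,0,0)\subset\operatorname{epi}\varphi+hU+hD,\qquad 0\le h\le\delta .$$
The case $D=\{0\}$, $U=\{0\}\times K\bar{\mathbf B}_Y\times[-K,K]$ is the *Aubin condition with constant $K$*.

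Let $\mu(V)$ be the infimum of the radii $r$ such that finitely many balls of radius $r$ cover $V$. The next statement is contained in Theorems 4.3 and 3.2 of [14]. We quote it only for comparison.

**Theorem 2.2.** *Let $(\bar x,\bar y)$ minimize $\varphi$ on $S$. Let the variational condition hold with $D=\{0\}$ and $\mu(U_X-LU_Y)<1$.*

(a) *For each $\varepsilon>0$ there is $\xi\in(X\times Y\times\mathbb R)^*$ of norm one such that*
$$\xi=0\ \text{ on } S\times\{0\},\qquad \xi\ge-\varepsilon\ \text{ on }\widehat T\cap\bar{\mathbf B}.\tag{2.1}$$

(b) *If $\widehat T\cap r\bar{\mathbf B}-S\times(-\infty,0]$ contains $\bar{\mathbf B}$ for some $r>0$, then $\operatorname{epi}\varphi$ and $S\times(-\infty,\varphi(\bar x,\bar y)]$ are tangentially transversal at $\bar z$. In particular they are subtransversal: near $\bar z$, the distance to their intersection is at most a constant times the sum of the distances to the two sets.*

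From now on $I=[0,1]$, $Y=L^1(I;\mathbb R^n)$ and $(Ly)(t)=\int_0^ty$. Unless stated otherwise, $X=L^\infty(I;\mathbb R^n)$. The following computation is standard.

**Lemma 2.3.** *In $L^\infty$ and in $C$ we have $\mu\big(q\bar{\mathbf B}_X-L(K\bar{\mathbf B}_Y)\big)=q+K/2$.*

*Proof.* A curve of length at most $K$ stays within $K/2$ of the point halfway along it, and a bounded set of constant functions is totally bounded. This gives the upper estimate.

Conversely, let finitely many balls of radius $r$ cover the set. Choose a common Lebesgue point $\tau\in(0,1)$ of their centers and a unit vector $\nu$. The set contains the continuous ramps equal to $-q\nu$ before $\tau-s$ and to $(q+K)\nu$ after $\tau+s$. One ball contains such ramps for arbitrarily small $s$. The value of its center at $\tau$ is then within $r$ of both constants, so $2r\ge2q+K$. □

For a bounded set $V\subset Y$ we use the modulus of uniform integrability
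$$\omega(V):=\lim_{m\to\infty}\ \sup_{v\in V}\int_I(|v|-m)_+\,dt.$$
It equals $K$ for $V=K\bar{\mathbf B}_Y$ and vanishes on weakly compact sets.

Our standing assumption is:

**(H)** $f:I\times\mathbb R^n\times\mathbb R^n\to[0,\infty)$ is Lebesgue measurable in $t$ and, for each $t$, locally Lipschitz in $(x,y)$.

The functional $\varphi(x,y):=\int_If(t,x(t),y(t))\,dt$ is lower semicontinuous by Fatou's lemma. An *arc* is an absolutely continuous function, and $J(x):=\varphi(x,\dot x)$. We fix an arc $\bar x$ with $J(\bar x)<\infty$ and write $\bar y:=\dot{\bar x}$ and $\bar f(t):=f(t,\bar x(t),\bar y(t))$. We call $\bar x$ a *local minimizer* if it minimizes $J$ among the arcs with the same endpoints in some $W^{1,1}$-neighborhood. The symbol $\partial f$ denotes the limiting subdifferential in $(x,y)$ (cf. [15]).

For $R\ge1$ consider the Pasch–Hausdorff envelope in the velocity,
$$f_R(t,x,y):=\min_{\eta\in\mathbb R^n}\{f(t,x,\eta)+R|\eta-y|\},\qquad J_R(x):=\int_If_R(t,x,\dot x)\,dt.$$
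Every minimizing $\eta$ satisfies $|\eta-y|\le f_R(t,x,y)/R$. The envelope satisfies (H), is $R$-Lipschitz in $y$, increases with $R$, and does not exceed $f$. Moreover, $(f_R)_Q=f_Q$ for $Q\le R$.

Let $\Lambda_A(t)$ be the larger of the maximum and the Lipschitz constant of $f(t,\cdot,\cdot)$ on the set $\{|x-\bar x(t)|\le1,\ |y-\bar y(t)|\le A+1\}$. This function is finite and measurable. The bound on $|\eta-y|$ gives
$$f_R(t,x,y)=f(t,x,y)\quad\text{if } R\ge\Lambda_A(t),\ |x-\bar x(t)|\le1,\ |y-\bar y(t)|\le A.\tag{2.2}$$

## 3. A growth condition for the envelopes

In this section $\bar x$ need not be a minimizer. Let $\operatorname{lip}_x$ denote the local Lipschitz modulus in $x$, and put
$$d_R(t,x,y):=|y-\bar y(t)|+\big(f_R(t,x,y)-\bar f(t)\big)_+.$$
Note that $d_R(t,\bar x(t),\bar y(t))=0$.

**Definition 3.1.** Condition $(T_K)$ holds if there are $\delta\in(0,1)$ and $C,M,R_0\ge1$ with the following property. For each integer $R\ge R_0$ there is a nonnegative function $k_R$ with $\|k_R\|_1\le KR+M$ such that, for almost all $t$,
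$$\operatorname{lip}_xf_R(t,x,y)\le k_R(t)+CR\,d_R(t,x,y)\qquad\text{for } |x-\bar x(t)|\le\delta,\ y\in\mathbb R^n.\tag{3.1}$$

The functions $k_R/R$ may concentrate as $R\to\infty$. This is what leaves room for singularities.

**Proposition 3.2.** *Assume (H) and the variational condition with $U_X\subset q\bar{\mathbf B}_X$, $0\le q<1$. Then $(T_K)$ holds for every $K>\omega(U_Y)/(1-q)$.*

*Proof.* **1st step: Removing $U_X$ and $D$.** We use the geometric iteration from the proof of [14, Theorem 3.2]. Fix $K_1$ strictly between $\omega(U_Y)/(1-q)$ and $K$. For small $\sigma>0$ and large $m$ we have $q_1:=q+\sigma<1$ and
$$U_Y+\sigma\bar{\mathbf B}_Y\subset(1-q_1)W,\qquad W:=\Big\{v\in Y:\int_I(|v|-m)_+\le K_1\Big\}.$$
The set $W$ is bounded, closed, convex and symmetric.

Let $z\in\operatorname{epi}\varphi$ be close to $\bar z$, let $h>0$ be small, and let $u\in\bar{\mathbf B}_X$. Apply the variational condition and then the defining property of $D$. This gives
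$$z+h(u-a,v,w)\in\operatorname{epi}\varphi,\qquad\|a\|_\infty\le q_1,\quad v\in(1-q_1)W,\quad|w|\le M_1,$$
where $M_1$ is fixed. Repeat from the new point with step $q_1h$ and direction $a/q_1$, and continue in this way. The points stay within a fixed multiple of $h$ from $z$, so the construction can be continued, and they converge.

Since the epigraph is closed and $W$ is closed and convex, we obtain $\delta_1\in(0,1)$ and $M_2$ with the following property. If $\|(x,y,\varphi(x,y))-\bar z\|\le\delta_1$, $0<h\le\delta_1$ and $u\in\bar{\mathbf B}_X$, then
$$\varphi(x+hu,y+hv)\le\varphi(x,y)+hM_2\quad\text{for some }v\in W.\tag{3.2}$$

**2nd step: An integral estimate.** Define
$$s_R(t,x,y):=\liminf_{j\to\infty}\ j\max_{|u|\le1}\big(f_R(t,x+u/j,y)-f_R(t,x,y)\big)\ge0.$$
This function is Lebesgue–Borel measurable and equals $|\nabla_xf_R|$ wherever that gradient exists.

Choose $\delta\in(0,\delta_1/2]$ and $\Lambda$ so that $\varphi\ge J(\bar x)-\delta_1$ within distance $2\delta$ of $(\bar x,\bar y)$, and
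$$\delta+\operatorname{meas}\{\Lambda_2>\Lambda\}\le(K-K_1)/m.$$
Let $R\ge R_0:=\max\{\Lambda,1+J(\bar x)/\delta\}$ and $M:=1+M_2+m\Lambda$. We claim that, for measurable $x$ and $y$,
$$\|x-\bar x\|_\infty\le\delta,\quad\int_Id_R(t,x,y)\le\delta\quad\Longrightarrow\quad\int_Is_R(t,x,y)\le KR+M.\tag{3.3}$$

Let $\eta(t)$ be a measurable minimizer in the definition of $f_R(t,x(t),y(t))$. Then
$$\varphi(x,\eta)+R\|\eta-y\|_1=\int_If_R(t,x,y)\le J(\bar x)+\delta.$$
Hence $\|\eta-\bar y\|_1\le2\delta$, and (3.2) applies at $(x,\eta)$. For $u\in\bar{\mathbf B}_X$ and small $h$ it gives $v\in W$ with
$$\int_If_R(t,x+hu,y+hv)\le\varphi(x+hu,\eta+hv)+R\|\eta-y\|_1\le\int_If_R(t,x,y)+hM_2.$$

Write $v=v_1+v_2$ with $\|v_1\|_1\le K_1$ and $\|v_2\|_\infty\le m$. Deleting $hv_1$ from the left side costs at most $hRK_1$. By (2.2), deleting $hv_2$ then costs at most $hm\Lambda$ on the set $\{\Lambda_2\le\Lambda,\ |y-\bar y|\le1\}$. The complement of that set has measure at most $(K-K_1)/m$, so there it costs at most $hR(K-K_1)$. Consequently
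$$\frac1h\int_I\big(f_R(t,x+hu,y)-f_R(t,x,y)\big)\le KR+M.$$
Take $h=1/j$ and a measurable pointwise maximizer $u$. Fatou's lemma gives (3.3).

**3rd step: A pointwise estimate.** Fix $C>(K+M)/\delta$ and put
$$k_R(t):=\sup\{(s_R-CR\,d_R)(t,x,y):\ |x-\bar x(t)|\le\delta,\ y\in\mathbb R^n\}\in[0,\infty].$$
By the measurable projection and selection theorems [3, Chapter III], $k_R$ is measurable, and for each $j$ there is a measurable pair $(x,y)$ with $|x-\bar x|\le\delta$ along which
$$s_R-CR\,d_R\ge\big(\min\{k_R-1/j,\ j\}\big)_+.$$

Suppose that $\int_Id_R>\delta$ along this pair. Choose a set over which the integral is exactly $\delta$, and replace the pair by $(\bar x,\bar y)$ outside that set. Then (3.3) gives $CR\delta\le KR+M$, contrary to the choice of $C$.

Thus (3.3) applies to the pair itself. Letting $j\to\infty$, we get $\|k_R\|_1\le KR+M$. Since $d_R$ is continuous in $x$, Rademacher's theorem gives (3.1) with $\delta/2$ in place of $\delta$. □

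**Remark 3.3.** Clarke's generalized Tonelli–Morrey condition [5] requires, for $x$ in bounded sets, that the proximal subgradients $(\zeta,\psi)$ of $f(t,\cdot,\cdot)$ at $(x,y)$ satisfy
$$|\zeta|\le(1+|\psi|)\big(c|y|+cf(t,x,y)+k(t)\big),\qquad k\in L^1.$$
Under (H), this implies $(T_K)$ for every $K>0$.

Indeed, a proximal subgradient of $f_R$ at $(x,y)$ has $|\psi|\le R$. It is also a proximal subgradient of $f$ at $(x,\eta)$ for any minimizing $\eta$. Hence $\operatorname{lip}_xf_R\le2R(\tilde k+c\,d_R)$, where $\tilde k:=|k|+c|\bar y|+c\bar f$. Put $G:=\{\tilde k\le\Lambda,\ \Lambda_2\le\Lambda\}$. For $t\in G$ and $R\ge\Lambda$, the modulus is at most $\Lambda$ if $|y-\bar y|\le1$, and at most $2R(\Lambda+c)d_R$ otherwise. So we may take $k_R:=\Lambda+2R\tilde k\,\mathbf 1_{I\setminus G}$ with $\Lambda$ large.

The next lemma passes from $J_R$ back to $J$. Its proof uses successive approximations in the manner of Filippov [9], and it does not require $K$ to be small. We call $f$ *superlinear* if $f(t,x,y)/|y|\to\infty$ as $|y|\to\infty$, uniformly in $(t,x)$.

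**Lemma 3.4.** *Assume (H) and $(T_K)$. Let $x^R$, $R\in\mathbb N$, be arcs with $\|x^R-\bar x\|_\infty\le\delta/2$ for which $\|\dot x^R\|_1$ and $J_R(x^R)$ are bounded. Then there are arcs $u^R$ with the same endpoints as $x^R$ such that*
$$\|\dot u^R-\dot x^R\|_1\to0,\qquad J(u^R)\le J_R(x^R)+o(1).$$
*If $f$ is superlinear and bounded on bounded sets, then $u^R$ is Lipschitz for large $R$.*

*Proof.* Take $R$ large and write $x_0:=x^R$, $y_0:=\dot x^R$. The numbers $J_Q(x_0)$, $Q\le R$, are nonnegative, uniformly bounded and increasing in $Q$. Hence there is a power of two $Q\in[\sqrt R,R]$ for which
$$\gamma:=f_Q(t,x_0,y_0)-f_{Q/2}(t,x_0,y_0)\quad\text{satisfies}\quad\|\gamma\|_1=O(1/\log R).$$

Put $B_Q(t,x,y):=k_Q(t)/Q+|y-\bar y(t)|+f_Q(t,x,y)$. For $x,x'$ within $\delta$ of $\bar x(t)$, (3.1) and Gronwall's inequality give
$$\operatorname{lip}_xf_Q\le CQB_Q,\qquad B_Q(t,x',y)\le\exp(CQ|x'-x|)\,B_Q(t,x,y).\tag{3.4}$$
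The function $b:=3C(B_Q+B_{Q/2})(t,x_0,y_0)$ satisfies $\|b\|_1\le\Gamma$ with $\Gamma$ independent of $R$.

Fix an integer $N\ge16\Gamma$ and divide $I$ into $N$ equal intervals. One of them, $\Delta$, satisfies $\int_\Delta b\le1/16$. There are $A$ and $\Lambda$, independent of $R$, such that
$$G:=\{t\in\Delta:\ |y_0|+|\bar y|\le A,\ \Lambda_A\le\Lambda\}$$
has measure at least $1/(2N)$.

We define $(x_j,y_j)$ inductively. Off $G$, choose $y_{j+1}$ measurably so that
$$f(t,x_j,y_{j+1})+Q|y_{j+1}-y_j|=f_Q(t,x_j,y_j).\tag{3.5}$$
On $G$, let $y_{j+1}-y_j$ be the constant that makes $\int_Iy_{j+1}=\int_Iy_j$. Put $x_{j+1}:=x_0(0)+Ly_{j+1}$ and
$$v_j:=\sum_{i<j}|y_{i+1}-y_i|,\qquad e_j:=\sum_{i<j}|x_{i+1}-x_i|.$$
All these arcs have the same endpoints, and
$$e_j(t)\le\min\Big\{\int_0^tv_j,\int_t^1v_j\Big\},\qquad\int_Gv_j\le\int_{I\setminus G}v_j.\tag{3.6}$$

We show by induction that the construction is well defined and that
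$$\|v_j\|_1\le24\exp(4\Gamma)\,\|\gamma\|_1/Q.\tag{3.7}$$
Assume this for $j$. For large $R$, independently of $j$, it implies $e_j\le1/(CQ)\le\delta/2$.

Fix $t\notin G$. By (3.5), replacing $y_i$ by $y_{i+1}$ at the state $x_i$ does not increase $B_Q$. Together with (3.4), this shows that $B_Q\le3B_Q(t,x_0,y_0)$ on all segments $[x_i,x_{i+1}]\times\{y_{i+1}\}$ with $i<j$. Therefore
$$f_Q(t,x_{i+1},y_{i+1})\le f(t,x_i,y_{i+1})+Qb\,|x_{i+1}-x_i|.$$
Combining this with (3.5) and summing gives
$$f(t,x_j,y_{j+1})+Qv_{j+1}\le f_Q(t,x_0,y_0)+Qb\,e_j.\tag{3.8}$$
On the other hand, (3.4) at the level $Q/2$ gives
$$f(t,x_j,y_{j+1})+\tfrac Q2v_{j+1}\ge f_{Q/2}(t,x_j,y_0)\ge f_{Q/2}(t,x_0,y_0)-Qb\,e_j.$$
Subtracting, we find
$$v_{j+1}\le2\gamma/Q+4b\,e_j\quad\text{off }G.$$
In particular $y_{j+1}$ is integrable off $G$, so the next step is defined.

Now use (3.6) and Gronwall's inequality, forward from $0$ and backward from $1$. The integral of $v_{j+1}$ over each component of $I\setminus\Delta$ is at most $2\exp(4\Gamma)\|\gamma\|_1/Q$. Its integral over $\Delta\setminus G$ is at most $2\|\gamma\|_1/Q+\|v_{j+1}\|_1/4$. The second inequality in (3.6) yields
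$$\|v_{j+1}\|_1\le12\exp(4\Gamma)\|\gamma\|_1/Q+\tfrac12\|v_{j+1}\|_1,$$
which completes the induction.

By (3.7), $x_j$ converges uniformly to an arc $u=u^R$, and $y_j\to\dot u$ almost everywhere and in $L^1$. Also $\|\dot u-y_0\|_1=o(1)$. Off $G$, (3.8) gives
$$f(t,u,\dot u)\le f_Q(t,x_0,y_0)+24\exp(4\Gamma)\|\gamma\|_1\,b.$$
On $G$ the functions $v_j$ are constant, so $|u-x_0|+|\dot u-y_0|=o(1)$ uniformly there. The definition of $\Lambda_A$ and (2.2) give $f(t,u,\dot u)\le f_Q(t,x_0,y_0)+o(1)$ uniformly on $G$. Hence $J(u)\le J_Q(x_0)+o(1)\le J_R(x_0)+o(1)$.

Finally, $\dot u$ is bounded on $G$. Off $G$, passing to the limit in (3.5) gives
$$f(t,u,\dot u)=f_Q(t,u,\dot u)\le f(t,u,0)+Q|\dot u|.$$
This bounds $\dot u$ under the additional assumptions. □

Taking $x^R=\bar x$ and using lower semicontinuity, we obtain the following.

**Corollary 3.5.** *Under the assumptions of Proposition 3.2, let $f$ be superlinear and bounded on bounded sets. Then there are Lipschitz arcs $u^R$ with the endpoints of $\bar x$ such that $u^R\to\bar x$ in $W^{1,1}$ and $J(u^R)\to J(\bar x)$.*

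## 4. A lower bound for the correcting set

**Theorem 4.1.** *Assume (H) and $(T_K)$, and let $\bar x$ be a local minimizer. Then there are a finite set $E\subset I$ and a function $p:I\setminus E\to\mathbb R^n$, absolutely continuous on compact subintervals of $I\setminus E$, such that:*

(i) *$\kappa(E)\le K$, and $|p(t)|\to\infty$ as $t$ tends to any point of $E$;*

(ii) *$\dot p(t)\in\operatorname{co}\{\zeta:(\zeta,p(t))\in\partial f(t,\bar x(t),\bar y(t))\}$ for almost all $t$;*

(iii) *for almost all $t$, $f(t,\bar x(t),y)\ge\bar f(t)+\langle p(t),y-\bar y(t)\rangle$ for all $y\in\mathbb R^n$.*

Conditions (ii) and (iii) are the Euler and Weierstrass conditions in the form used in [13]. The first step of the proof adapts Clarke's decoupling method [4]. The count in (i) comes from estimating the same approximate adjoint arc at every level $Q$.

*Proof.* Choose $\rho\in(0,\delta/4]$ so that $\bar x$ is minimal among the arcs with its endpoints and $\|\dot x-\bar y\|_1\le3\rho$. Let $m_R$ be the infimum of $J_R$ over those arcs with $\|\dot x-\bar y\|_1\le2\rho$. Applying Lemma 3.4 to almost minimizing arcs shows that $m_R\to J(\bar x)$.

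**1st step: Approximate adjoint arcs.** Fix $\sigma\in(0,\rho)$ and an integer $R\ge\max\{R_0,1/\sigma\}$ with $m_R>J(\bar x)-\sigma^2$. We have $f_R(t,\bar x,y)\le\bar f+R|y-\bar y|$. Hence, by (3.4), $f_R(t,\cdot,y)$ is Lipschitz on the $\delta$-ball about $\bar x(t)$ with a constant of the form
$$a(t,y)=\alpha(t)+\beta|y-\bar y(t)|,\qquad1\le\alpha\in L^1,\quad\beta>0.$$

Let $Z$ be the set of pairs $(w,y)$ with $\|w-\bar x\|_\infty\le\delta$ and $\|y-\bar y\|_1\le\rho$. It is complete for the metric $\|w-w'\|_1+\|y-y'\|_1$. Write $x_y:=\bar x(0)+Ly$ and consider the finite lower semicontinuous functional
$$\Psi(w,y):=\int_I\big(f_R(t,w,y)+Na(t,y)|w-x_y|^2\big)\,dt+N|x_y(1)-\bar x(1)|^2.$$
Its integrand is at least $f_R(t,x_y,y)-a(t,y)/(4N)$. With $e:=x_y(1)-\bar x(1)$, the arc $x_y(t)-te$ is admissible for $m_R$, so
$$J_R(x_y)\ge m_R-\Big(R+\int_Ia(t,y)\Big)|e|.$$
Since $\int_Ia(t,y)$ is bounded on $Z$, it follows that $\inf_Z\Psi\ge m_R-O(1/N)$.

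Fix $N\ge(9\beta+3)/\sigma$ with $\inf_Z\Psi\ge J(\bar x)-\sigma^2$. Since $\Psi(\bar x,\bar y)\le J(\bar x)$, Ekeland's principle [8] gives $(w_\sigma,y_\sigma)\in Z$ within distance $\sigma$ of $(\bar x,\bar y)$ such that $\Psi(w_\sigma,y_\sigma)\le J(\bar x)$ and $(w_\sigma,y_\sigma)$ minimizes
$$\Psi(w,y)+\sigma\|w-w_\sigma\|_1+\sigma\|y-y_\sigma\|_1\tag{4.1}$$
on $Z$. Put $x_\sigma:=x_{y_\sigma}$ and define an arc $p_\sigma$ by
$$\dot p_\sigma=2Na(t,y_\sigma)(x_\sigma-w_\sigma),\qquad p_\sigma(1)=-2N(x_\sigma(1)-\bar x(1)).$$

For almost all $t$, the point $(w_\sigma(t),y_\sigma(t))$ minimizes
$$F(t,w,y):=f_R(t,w,y)+Na(t,y)|w-x_\sigma|^2-\langle p_\sigma,y\rangle+\sigma|w-w_\sigma|+\sigma|y-y_\sigma|$$
over $|w-\bar x(t)|\le\delta$, $y\in\mathbb R^n$. To see this, fix vectors $\nu,\eta$ with $|\nu|\le\delta$ and an integer $j$. Replace $(w_\sigma,y_\sigma)$ by $(\bar x+\nu,\eta)$ on a set $A\subset\{\alpha+|\bar y|+|y_\sigma|\le j\}$ of small measure. The new pair lies in $Z$, and $x_y$ changes uniformly by $O(\operatorname{meas}A)$. Expanding the squares and using Fubini's theorem, we see that (4.1) changes by
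$$\int_A\big(F(t,\bar x+\nu,\eta)-F(t,w_\sigma,y_\sigma)\big)\,dt+O\big((\operatorname{meas}A)^2\big).$$
The integrand is therefore nonnegative almost everywhere. Taking a countable dense set of pairs $(\nu,\eta)$ proves the assertion.

Comparison with $(x_\sigma(t),y_\sigma(t))$ gives $|w_\sigma-x_\sigma|\le2/N$. Thus $\|w_\sigma-\bar x\|_\infty\le2\sigma<\delta$. If $|w-x_\sigma|\le3/N$, replacing $a(t,y)$ by $a(t,y_\sigma)$ changes $F$ by at most $\sigma|y-y_\sigma|$. Expanding the square about $w_\sigma$, we obtain
$$\begin{aligned}f_R(t,w,y)\ge{}&f_R(t,w_\sigma,y_\sigma)+\langle\dot p_\sigma,w-w_\sigma\rangle+\langle p_\sigma,y-y_\sigma\rangle\\&-2\sigma|w-w_\sigma|-2\sigma|y-y_\sigma|.\end{aligned}\tag{4.2}$$
For almost all $t$, this holds for all $y$ and all $w$ in a neighborhood of $w_\sigma(t)$ that does not depend on $y$.

**2nd step: An estimate at each level.** Let $Q\in[R_0,R]$ be an integer and suppose $|p_\sigma(t)|\le Q-1$. Add $Q|y-y_\sigma|$ to (4.2) and minimize over $y$. Since $(f_R)_Q=f_Q\le f_R$ and $2\sigma<1$, we get
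$$f_Q(t,w,y_\sigma)\ge f_Q(t,w_\sigma,y_\sigma)+\langle\dot p_\sigma,w-w_\sigma\rangle-2\sigma|w-w_\sigma|$$
for $w$ near $w_\sigma(t)$. Put $r_\sigma(t):=d_R(t,w_\sigma(t),y_\sigma(t))$. As $d_Q\le d_R$, condition (3.1) gives
$$|\dot p_\sigma|\le k_Q+CQ\,r_\sigma+2\sigma\quad\text{a.e. on }\{|p_\sigma|\le Q-1\}.\tag{4.3}$$

Let $\sigma\to0$ along a sequence for which $y_\sigma\to\bar y$ almost everywhere. Then $R\to\infty$, and (2.2) shows that $f_R(t,w_\sigma,y_\sigma)\to\bar f$ almost everywhere. These functions are nonnegative and their integrals do not exceed $\int_I\bar f$, so they converge in $L^1$. Thus $\|r_\sigma\|_1\to0$. For each fixed $Q$, the right side of (4.3) therefore converges to $k_Q$ in $L^1$.

**3rd step: Passing to the limit.** Let $\psi:\mathbb R^n\to\mathbb R$ be Lipschitz and constant outside a ball. By (4.3) with $Q$ large, the sequence $\psi\circ p_\sigma$ is equicontinuous. Such functions $\psi$ are dense in the continuous functions on the sphere $\mathbb R^n\cup\{\infty\}$. Hence the $p_\sigma$ are equicontinuous as maps into this sphere. After passing to a subsequence, they converge uniformly to a continuous map $p:I\to\mathbb R^n\cup\{\infty\}$. Put $E:=p^{-1}(\infty)$.

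For almost all $t$, once $\sigma$ is small, $f_R(t,\cdot,\cdot)=f(t,\cdot,\cdot)$ near $(w_\sigma(t),y_\sigma(t))$. By (4.2) and the sum rule, $(\dot p_\sigma(t),p_\sigma(t))$ is then within $4\sigma$ of $\partial f(t,w_\sigma(t),y_\sigma(t))$. By (H), this sequence of pairs is bounded and its cluster points lie in $\partial f(t,\bar x(t),\bar y(t))$. In particular, $E$ is a null set. Taking $w=w_\sigma$ in (4.2) and passing to the limit gives (iii).

On a compact interval disjoint from $E$, the $p_\sigma$ are eventually uniformly bounded. By (4.3), their derivatives are uniformly integrable there. Hence $p$ is absolutely continuous on the interval and $\dot p_\sigma\to\dot p$ weakly in $L^1$. By Mazur's lemma, $\dot p(t)$ lies for almost all $t$ in the convex hull of the cluster points of $\dot p_\sigma(t)$. This proves (ii).

**4th step: Counting the points of $E$.** Let $\psi_Q:=\min\{|\cdot|,Q-1\}$. By (4.3) and lower semicontinuity of the total variation,
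$$\operatorname{Var}(\psi_Q\circ p)\le\|k_Q\|_1\le KQ+M.$$
Let $E_0\subset E$ be finite. In each component of $I\setminus E_0$ choose a point $t_i\notin E$. Each interior point of $E_0$ has two neighboring points $t_i$, and each endpoint in $E_0$ has one. Therefore
$$\operatorname{Var}(\psi_Q\circ p)\ge\kappa(E_0)\big(Q-1-\max_i|p(t_i)|\big).$$
Dividing by $Q$ and letting $Q\to\infty$ gives $\kappa(E_0)\le K$. Since $E_0$ was arbitrary, (i) follows. □

Since $\kappa(E)$ is an integer, Proposition 3.2 with $K$ sufficiently close to $\omega(U_Y)/(1-q)$ gives the announced bound.

**Corollary 4.2.** *Assume (H). Let $\bar x$ be a local minimizer at which the variational condition holds with $U_X\subset q\bar{\mathbf B}_X$, $0\le q<1$. Then the conclusions of Theorem 4.1 hold with*
$$(1-q)\,\kappa(E)\le\omega(U_Y).\tag{4.4}$$

In particular, $p$ is absolutely continuous on all of $I$ if $q+\omega(U_Y)<1$. This includes every weakly compact $U_Y$.

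If $f$ is smooth, superlinear and has positive definite $f_{yy}$, then (iii) forces $p=f_y(t,\bar x,\dot{\bar x})$. So $E$ is exactly Tonelli's singular set, the set of points near which $\dot{\bar x}$ is essentially unbounded. A minimizer with an infinite singular set, as in [7] or [10], therefore admits no bounded correcting set with $U_X\subset q\bar{\mathbf B}_X$, $q<1$.

## 5. An example attaining the bound

We perturb $y^2/2$ by a term that balances the second derivative of a prescribed arc, as Gratwick and Preiss [11] do with a continuous integrand. Here the perturbation is also localized near the prescribed velocity, which makes it smooth. Its derivative in the state never exceeds that second derivative in absolute value, which gives the exact constant.

**Theorem 5.1.** *Let $n=1$ and let $E\subset I$ be finite and nonempty. There are a nonnegative superlinear $f\in C^\infty(I\times\mathbb R^2)$, with $f_{yy}$ between two positive constants, and an arc $\bar x$ with $\bar x(0)=0$ such that:*

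(i) *$\bar x$ is the unique minimizer of $J$ among the arcs with its endpoints. If $1\notin E$, it is the unique minimizer among all arcs with $x(0)=0$.*

(ii) *$\bar x$ is smooth off $E$, and both $\dot{\bar x}$ and $f_y(t,\bar x,\dot{\bar x})$ tend to $+\infty$ at each point of $E$.*

(iii) *$\varphi$ satisfies the Aubin condition with constant $\kappa(E)$ wherever it is finite.*

*For every $q\in[0,1)$, the variational condition holds with $D=\{0\}$, $U_X=q\bar{\mathbf B}_X$ and $U_Y=(1-q)\kappa(E)\bar{\mathbf B}_Y$. Thus equality holds in (4.4).*

*Proof.* Write $\kappa:=\kappa(E)$.

**1st step: The integrand.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Choose $c>0$ with
$$3c\max\{1,\|\chi'\|_\infty,\|\chi''\|_\infty\}\le\tfrac14.$$
Let $g$ be smooth with $0\le g'\le1$, $-c\le g\le3c$, and $g(s)=s$ on $[0,2c]$.

If $s_1,s_2\le2c$, then $g(s_1)+g(s_2)\ge s_1+s_2$. Otherwise $g(s_1)+g(s_2)\ge2c-c=c$. Since $\min\{s,c\}\ge s-s^2/(4c)$, in both cases
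$$g(s_1)+g(s_2)-(s_1+s_2)\ge-\frac{(s_1+s_2)^2}{4c}.\tag{5.1}$$

Choose $r\in(0,1)$ so that the closed $r$-neighborhoods of the points of $E\cup\{0,1\}$ are disjoint. Let $P_0\ge0$ be smooth on $I\setminus E$, with
$$P_0(t)=\log\frac1{|t-\tau|}\quad\text{for }\tau\in E,\ 0<|t-\tau|\le r,$$
and with $P_0(1)=0$ if $1\notin E$. For a small $\lambda>0$, to be fixed below, put $P:=\lambda P_0$, $\bar x:=LP$, and
$$f(t,x,y):=1+\frac{y^2}2+g\big(\dot P(t)(x-\bar x(t))\big)\,\chi\big(y-P(t)\big).\tag{5.2}$$
The last term is defined to be zero for $t\in E$. It vanishes in a neighborhood of each point $(\tau,x,y)$ with $\tau\in E$, because $P(t)\to\infty$ there. Hence $f$ is smooth. Moreover,
$$f\ge\frac{y^2}2,\qquad|f_y-y|\le\tfrac14,\qquad|f_{yy}-1|\le\tfrac14,\qquad|f_x|\le|\dot P|.\tag{5.3}$$
Along $\bar x$ we have $f_y=P$, which proves (ii).

**2nd step: Minimality.** Let $x=\bar x+u$ be a competitor as in (i) with $J(x)<\infty$. Then $\dot u\in L^2$. Since $|g|\le1/4$ and $1-\chi(s)\le s^2$,
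$$J(x)-J(\bar x)\ge\frac14\|\dot u\|_2^2+\int_I\big(P\dot u+g(\dot Pu)\big)\,dt.$$

Integrate by parts on $I_s:=\{t\in I:\operatorname{dist}(t,E)>s\}$. At an interior point $\tau\in E$, the two boundary terms add up to
$$\lambda\log(1/s)\,\big(u(\tau-s)-u(\tau+s)\big)=O\big(\sqrt s\log(1/s)\big).$$
At an endpoint in $E$ the same bound holds, because $u$ vanishes there. At the other endpoints $Pu=0$. Hence
$$J(x)-J(\bar x)\ge\frac14\|\dot u\|_2^2+\lim_{s\to0}\int_{I_s}\big(g(\dot Pu)-\dot Pu\big)\,dt.$$

Near an interior point $\tau\in E$, pair the times $\tau+s$ and $\tau-s$. By (5.1) and Hardy's inequality, this neighborhood contributes at least
$$-\frac{\lambda^2}{4c}\int_0^r\frac{(u(\tau+s)-u(\tau-s))^2}{s^2}\,ds\ge-\frac{2\lambda^2}{c}\int_{\tau-r}^{\tau+r}\dot u^2\,dt.$$
Elsewhere, (5.1) with $s_2=0$ bounds the integrand below by $-\dot P^2u^2/(4c)$. Near an endpoint in $E$ we use Hardy's inequality again. On the rest of $I$, the function $\dot P_0$ is bounded and $|u|\le\|\dot u\|_2$. Altogether,
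$$J(x)-J(\bar x)\ge\big(\tfrac14-C_0\lambda^2\big)\|\dot u\|_2^2,$$
with $C_0$ independent of $\lambda$ and $u$. Fixing $\lambda$ with $C_0\lambda^2\le1/8$ proves (i).

**3rd step: The correction.** For real $R\ge1$, the set $\{\eta:|f_y(t,x,\eta)|\le R\}$ is a compact interval containing zero. Its endpoints depend continuously on $R$ and tend to $\pm\infty$. By convexity, the minimum defining $f_R(t,x,y)$ is attained at the projection of $y$ onto this interval.

If $P(t)>R+2$, the interval is $[-R,R]$ for every $x$, and $f(t,x,\eta)=1+\eta^2/2$ on it. So $f_R(t,x,y)$ does not depend on $x$ at such times. At the other times it is $|\dot P(t)|$-Lipschitz in $x$. The function $P$ is nonnegative and monotone on each of the $\kappa$ one-sided neighborhoods of the points of $E$. Hence
$$\int_{\{P\le R+2\}}|\dot P|\,dt\le\kappa R+M_0$$
with $M_0\ge0$ independent of $R$.

Let $\varphi(x,y)<\infty$, $h>0$ and $\|u\|_\infty\le1$. Let $y_R(t)$ be the projection of $y(t)$ onto the interval corresponding to the state $x(t)+hu(t)$. Then
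$$\varphi(x+hu,y_R)+R\|y_R-y\|_1=\int_If_R(t,x+hu,y)\le\varphi(x,y)+h(\kappa R+M_0).\tag{5.4}$$
Since $|y_R-y|\le|y|$, the function $R\mapsto\|y_R-y\|_1$ is continuous and tends to zero. If its value at $R=1$ is at most $h\kappa$, take $R=1$. Otherwise choose $R$ with $\|y_R-y\|_1=h\kappa$. In either case (5.4) gives
$$\|y_R-y\|_1\le h\kappa,\qquad\varphi(x+hu,y_R)\le\varphi(x,y)+h(\kappa+M_0).$$
Multiplying $f$ by $c_0:=\kappa/(\kappa+M_0)$ gives (iii) and preserves the other properties.

For the last assertion, apply (iii) with step $(1-q)h$ and absorb the remaining displacement $hqu$ into $hU_X$. □

**Remark 5.2.** Take $E=\{0\}$ and replace $\dot P$ by $\theta\dot P$ in (5.2), where $0<\theta<1$. The third step now gives corrections in $\theta\bar{\mathbf B}_Y$. By Corollary 4.2, every local minimizer satisfies the Euler equation on all of $I$. Nevertheless, the condition in Remark 3.3 fails in every tube around an arc starting at zero. Indeed, at $(t,\bar x(t),P(t))$ it would make $|\dot P|/(1+P)$ integrable near $t=0$.

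We finish with the threshold in Theorem 2.2.

**Theorem 5.3.** *Let $f$ and $\bar x$ be given by Theorem 5.1 for $E=\{1/2\}$, and let $X$ be $C(I)$ or $L^\infty(I)$. Then $(\bar x,\bar y)$ is the unique minimizer of $\varphi$ on $S$, and the Aubin condition holds with $\mu(U_X-LU_Y)=1$. The restriction to $C(I)\times Y\times\mathbb R$ of any $\xi$ satisfying (2.1) has norm at most $2\varepsilon$.*

*For $X=C(I)$, assertion (a) of Theorem 2.2 fails for every $\varepsilon<1/2$, and assertion (b) fails as well.*

*Proof.* Uniqueness and the value of $\mu$ follow from Theorem 5.1 and Lemma 2.3. We show that $\widehat T$ contains the subspace
$$V:=\{(u,v,w)\in C(I)\times Y\times\mathbb R:\ u(1/2)=0\}.$$
As $\widehat T$ is closed, we may assume that $u$ vanishes near $1/2$ and that $v$ is bounded.

Fix $\sigma>0$ and choose $N$ with $\|v\|_\infty(\|\bar y\|_1+1)/N\le\sigma/2$. Let $(x,y,s)\in\operatorname{epi}\varphi$ be close to $\bar z$ and let $h>0$ be small. Put $y_1:=y+hv\mathbf 1_{\{|y|\le N\}}$. Chebyshev's inequality and (5.3) give
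$$\|y_1-y-hv\|_1\le h\sigma/2,\qquad\varphi(x+hu,y_1)\le s+Ah,$$
where $A$ does not depend on $(x,y,s)$ or $h$.

Choose $R>1$ with $c_0(R-1)\sigma/2\ge A+|w|$. Since $\bar y=P$ is essentially unbounded, $\|(\bar y-R)_+\|_1>0$. So, in a sufficiently small neighborhood of $\bar z$ and for all sufficiently small $h$, we have $\|(y_1-R)_+\|_1\ge h\sigma/2$. Choose $\vartheta\in[0,1]$ such that
$$y_2:=y_1-\vartheta(y_1-R)_+\quad\text{satisfies}\quad\|y_2-y_1\|_1=h\sigma/2.$$
At velocities above $R$ the rescaled integrand has $f_y\ge c_0(R-1)$. Therefore
$$\varphi(x+hu,y_2)\le s+hw,\qquad\|y_2-y-hv\|_1\le h\sigma.$$
This proves $V\subset\widehat T$.

Put $y_0:=2\cdot\mathbf 1_{[0,1/2]}$. Then $\|y_0\|_1=\|Ly_0\|_\infty=(Ly_0)(1/2)=1$. For $(u,v,w)$ in the unit ball of $C(I)\times Y\times\mathbb R$,
$$(u,v,w)-u(1/2)\,(Ly_0,y_0,0)\in V\cap2\bar{\mathbf B}.\tag{5.5}$$
Since $V$ is a subspace of $\widehat T$, (2.1) gives $|\xi|\le\varepsilon$ on $V\cap\bar{\mathbf B}$. The bound $2\varepsilon$ follows from (5.5). For $X=C(I)$ and $\varepsilon<1/2$, it excludes $\|\xi\|=1$.

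For $X=C(I)$, (5.5) also verifies the hypothesis of (b) with $r=2$. The two sets in (b) meet only at $\bar z$. The point $\bar z-h(0,0,1)$ belongs to the second set and has distance $h$ from $\bar z$. Its distance from $\operatorname{epi}\varphi$ is $o(h)$, because $(0,0,-1)\in\widehat T$. Hence the sets are not subtransversal. □

For $X=L^\infty$ we do not claim that multipliers are absent. Theorem 5.3 shows that an exact one ($\varepsilon=0$) has zero velocity and cost components, and that its state component annihilates every continuous function.

## References

[1] S. R. Apostolov, M. I. Krastanov and N. K. Ribarska, *Sufficient condition for tangential transversality*, J. Convex Anal. **27** (2020), 19–30.

[2] J. M. Ball and V. J. Mizel, *One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation*, Arch. Rational Mech. Anal. **90** (1985), 325–388.

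[3] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

[4] F. H. Clarke, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl. **172** (1993), 92–105.

[5] F. H. Clarke, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc. **173** (2005), no. 816.

[6] F. H. Clarke and R. B. Vinter, *Regularity properties of solutions to the basic problem in the calculus of variations*, Trans. Amer. Math. Soc. **289** (1985), 73–98.

[7] A. M. Davie, *Singular minimisers in the calculus of variations in one dimension*, Arch. Rational Mech. Anal. **101** (1988), 161–177.

[8] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[9] A. F. Filippov, *Classical solutions of differential equations with multi-valued right-hand side*, SIAM J. Control **5** (1967), 609–621.

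[10] R. Gratwick, *Singular sets and the Lavrentiev phenomenon*, arXiv:1503.06694.

[11] R. Gratwick and D. Preiss, *A one-dimensional variational problem with continuous Lagrangian and singular minimizer*, Arch. Ration. Mech. Anal. **202** (2011), 177–211.

[12] A. D. Ioffe, *The generalized problem of Bolza*, J. Convex Anal. **33** (2026), 183–196.

[13] A. D. Ioffe and R. T. Rockafellar, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations **4** (1996), 59–87.

[14] M. I. Krastanov and N. K. Ribarska, *A necessary optimality condition involving measures of noncompactness*, Pure Appl. Funct. Anal. **6** (2021), 1361–1381.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
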